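# A Path-Integrated Payoff Estimator with Optimal Complexity for Finite-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many games arising in machine learning, the payoffs are averages over a data set of size $m$. We determine how many per-sample payoff evaluations are needed to compute an $\epsilon$-equilibrium. Our algorithm, `PIPE`, resembles `SPIDER-EM` in tracking expectations by integrating their increments along the path of the iterates. It finds an $\epsilon$-coarse correlated equilibrium of any $N$-player game with $\tilde O(m+(mN/\epsilon)^{2/3})$ evaluations. Even for two-player zero-sum games, this improves on the known bounds $\tilde O(m+\sqrt m/\epsilon)$ and $\tilde O(m\epsilon^{-2/3})$. We also prove a lower bound for all randomized algorithms. Together, the two results show that the complexity of two-player games with $d$ actions, zero-sum or not, is $\tilde\Theta(\min\{md,\,(m/\epsilon)^{2/3},\,\epsilon^{-2}\})$.

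## 1 Introduction

Equilibrium computation underlies boosting, robust learning and multi-agent learning. In these applications the payoffs are often averages over examples, simulated scenarios or chance outcomes. We consider $N\ge2$ players with $d\ge2$ actions each. The payoff of player $i$ at a profile $b\in\mathsf A=\{1,\dots,d\}^N$ is
$$u_i(b)=\frac1m\sum_{j=1}^m u_i^j(b).$$
The goal is an $\epsilon$-*coarse correlated equilibrium* ($\epsilon$-CCE), that is, a distribution $\nu$ on $\mathsf A$ such that
$$\operatorname{gap}(\nu):=\max_{i,a}\ \mathbb E_{b\sim\nu}\big[u_i(a,b_{-i})-u_i(b)\big]\le\epsilon. \tag{1}$$
In a two-player zero-sum (equivalently, constant-sum) game, the marginals of $\nu$ form a $2\epsilon$-Nash equilibrium. The unit of cost is a *query*, which evaluates the players' expected payoff vectors for one sample $j$ at one mixed profile.

For general games, two approaches are available. Multiplicative weights with one random sample per round uses $O(\epsilon^{-2}\log(Nd))$ queries [5]. Optimistic dynamics need only $\tilde O(1/\epsilon)$ rounds for fixed $N$ [6, 9, 11, 16], but each round scans the whole data set.

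More is known for zero-sum games. Variance reduction gives $\tilde O(m+\sqrt m/\epsilon)$ queries [1, 3]. Karmarkar, O'Carroll and Sidford [13] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, hence $\tilde O(m\epsilon^{-2/3})$ queries. Neither bound dominates the other. The available lower bounds concern deterministic algorithms with $m=1$ [14], or span-restricted algorithms on Euclidean domains [12]. To our knowledge, the finite-sum complexity was therefore open even for zero-sum games, and no gain from variance reduction was known for general games.

One motivation is the `SPIDER-EM` algorithm of Fort, Moulines and Wai [10], which carried the path-integrated estimator of [8, 15] from gradient methods to EM. It tracks a vector of expectations by accumulating increments, and the iterate is an exact function of the tracked quantities. The tracking error is controlled by squared displacements of the iterates, whose sum is bounded by a Lyapunov inequality. This scheme does not need a gradient field, which makes it a candidate for games. Our contributions are as follows.

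- We propose `PIPE` (Path-Integrated Payoff Estimator), which finds an $\epsilon$-CCE of any game with $\tilde O(m+(mN/\epsilon)^{2/3})$ queries.
- We prove that every randomized algorithm needs $\tilde\Omega(\min\{md,(m/\epsilon)^{2/3},\epsilon^{-2}\})$ queries, even for two-player zero-sum games.
- For two players this settles the complexity up to logarithms. For instance, when $m=\epsilon^{-2/3}$ and $d$ is large, the answer is $\epsilon^{-10/9}$. The previous bounds were $\epsilon^{-4/3}$ for zero-sum games and $\epsilon^{-5/3}$ for general games.
- We show that on Euclidean balls the classical rate $\sqrt m/\epsilon$ is optimal up to logarithms among all randomized algorithms, even if every component has norm at most one.

**Notations.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(mNd/\epsilon)$. The vector $\mathbf 1_a$ is the $a$-th basis vector and $\pi$ is the uniform distribution on $d$ actions. For distributions $\mu,\mu'$, set $h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. We use the standard inequalities $h^2\le\mathrm{KL}$ and $\|\mu-\mu'\|_1\le2h(\mu,\mu')$. Factoring $\mu-\mu'$ as a difference of squares also gives
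$$\sum_b\frac{(\mu(b)-\mu'(b))^2}{w(b)}\le4h^2(\mu,\mu')\qquad\text{whenever } w\ge\max(\mu,\mu'). \tag{2}$$
For matrices, $\|\cdot\|_{\rm op},\|\cdot\|_F,\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $B^+$ is the pseudo-inverse.

## 2 Equilibrium Computation in the Expectation Space

A mixed profile $x=(x_1,\dots,x_N)$ defines the product distribution $\mu_x=\bigotimes_ix_i$. Let $G^j$ be the matrix with rows $(i,a)$, columns $b\in\mathsf A$ and entries $u_i^j(a,b_{-i})$. The expected payoff vectors are
$$\bar s^j(x)=G^j\mu_x\in\mathbb R^{Nd},\qquad \bar s(x)=\frac1m\sum_{j=1}^m\bar s^j(x).$$
A subscript $i$ denotes the block of $d$ coordinates belonging to player $i$. We make two assumptions.

**H1.** Every $u_i^j$ takes values in $[0,1]$.

**H2.** The game is accessed only through queries $(j,x)\mapsto\bar s^j(x)$.

Let $K(m,N,d,\epsilon)$ be the least $K$ such that some randomized algorithm makes at most $K$ queries and, on every game, returns an $\epsilon$-CCE with probability at least $2/3$.

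For profiles $x_1,\dots,x_T$, with components $x_{i,t}$, the mixture $\nu=T^{-1}\sum_t\mu_{x_t}$ satisfies
$$\operatorname{gap}(\nu)=\frac1T\max_{i,a}\sum_{t=1}^T\langle\bar s_i(x_t),\mathbf 1_a-x_{i,t}\rangle. \tag{3}$$
No-regret dynamics thus alternate between two spaces, as EM does. An E-step computes $\bar s(x_t)$ and needs the data. An M-step maps payoff vectors to strategies and needs no query.

**A Lyapunov inequality for games.** In EM, the decrease of the objective bounds the total squared displacement. A general game has no such objective, so we build the inequality into the M-step.

Fix $T=2^L$ with $L\ge1$ and a confidence level $\alpha\in(0,1)$. Set
$$\Lambda=\log_2(NdT/\alpha),\qquad V=288\Lambda^4.$$
Let $\mathcal X$ be the set of distributions on $d$ actions whose entries are all at least $1/(dT)$. For $l=0,\dots,L$, cut $\{1,\dots,T\}$ into consecutive *blocks of level $l$*, of length $2^l$. The *anchor* $c_{i,l,t}$ is the average of $x_{i,s}$ over the level-$l$ block preceding the one that contains $t$. In the first block it is $\pi$.

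Given feedback $y_{t-1}\in\mathbb R^{Nd}$, and starting from $y_0=0$ and $\kappa_{i,1}=1$, the M-step is
$$
\begin{aligned}
D_{i,t}(x)&=\sum_{l=0}^L2^{-l}\,\mathrm{KL}(x\,\|\,c_{i,l,t}),\\
x_{i,t}&=\operatorname*{argmax}_{x\in\mathcal X}\ \{\langle y_{i,t-1},x\rangle-\kappa_{i,t}D_{i,t}(x)\},\\
\kappa_{i,t+1}&=\kappa_{i,t}\Big(1+\frac{D_{i,t}(x_{i,t})}{4\Lambda^2}\Big).
\end{aligned}\tag{4}
$$
Proximal centers at dyadic time scales were used for zero-sum games in [13]. Slowing down a player whose regret is negative is the principle of cautious optimism [16]; see also [9]. The combination (4) has the following property, proved in Section 7.

**Proposition 1.** *Let $(y_t)$ be any sequence with $\|y_t\|_\infty\le4T$.*

*(a) For every $i$ and $v\in\mathcal X$, we have $\sum_{t=1}^{T-1}\langle y_{i,t},v-x_{i,t+1}\rangle\le2\Lambda^2$.*

*(b) Let $I$ be a nonempty set of players and $\mu_t^I=\bigotimes_{i\in I}x_{i,t}$. For all times $t_0<t_1<\cdots$ in $\{1,\dots,T\}$,*
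$$\sum_kh^2(\mu^I_{t_k},\mu^I_{t_{k+1}})\le|I|V,\qquad \sum_b\max_{t\le T}\mu_t^I(b)\le3|I|V.$$

The first bound in (b) will limit the number of full passes. The second says that one measure of small mass dominates the whole path.

## 3 The `PIPE` Algorithm

**Algorithm Description.** For each sample $j$, the algorithm stores an estimate $\mathsf S^j$ of $\bar s^j(x_t)$, the time $\tau_j$ of its last query, and a surrogate $\widehat G^j$ of $G^j$. The map $\operatorname{clip}$ projects each entry on $[0,1]$.

> **Algorithm 1 (`PIPE`).**
>
> **Data:** $T$, $\alpha$ and a budget $q\in[1,T]$. Set $p=q/T$, $\delta^2=mNV/q$ and $\widehat G^j=0$.
>
> For $t=1,\dots,T$:
>
> 1. Compute $x_t$ by (4). Set $\mu_t=\mu_{x_t}$, $\Omega_t(b)=\max_{s\le t}\mu_s(b)$ and $e_t=0$.
> 2. If $t=1$ or $h(\mu_t,\mu_\rho)>\delta$, make a *full pass*. For all $j$, set $\mathsf S^j=\bar s^j(x_t)$ and $\tau_j=t$. Set $\rho=t$ and $S_t=\bar s(x_t)$.
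> 3. Otherwise:
>    - (i) For all $j$, update $\mathsf S^j\leftarrow\mathsf S^j+\widehat G^j\mu_t-\widehat G^j\mu_{t-1}$. Set $S_t=m^{-1}\sum_j\mathsf S^j$.
>    - (ii) With probability $p$, draw $J$ uniformly and query $\bar s^J(x_t)$. In that case set $e_t=\bar s^J(x_t)-\mathsf S^J$ and $z_t=\mu_t-\mu_{\tau_J}$, and update
>    $$\widehat G^J\leftarrow\operatorname{clip}\Big(\widehat G^J+\frac{e_t\,(z_t/\Omega_t)^\top}{16\delta^2}\Big),\qquad \mathsf S^J\leftarrow\bar s^J(x_t),\qquad\tau_J\leftarrow t.$$
> 4. Set $y_t=S_t+e_t/p$.
>
> **Result:** $\nu=T^{-1}\sum_t\mu_t$.

**Control Variate and Variance Reduction.** Steps 2 and 3(i) have the structure of the `SPIDER-EM` recursion: an exact E-step, followed by the integration of increments. There are two differences.

First, the increments come from the surrogates and cost no query. The surrogates are fitted to observed path differences by a Widrow–Hoff update [4]. Learning the payoff matrix from past queries is also central to [13].

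Second, an error in a path-integrated estimate persists over many rounds and would accumulate in (3). We therefore use $S_t$ as a control variate and add an unbiased correction, as in SAGA [7]. Let $\mathcal F_t$ be generated by the random draws up to round $t$. Then $x_t$, $S_t$ and the test in step 2 are $\mathcal F_{t-1}$-measurable, and
$$\mathbb E[y_t\mid\mathcal F_{t-1}]=\bar s(x_t). \tag{5}$$

**Arithmetic Cost and Memory.** The surrogates have $mNd^{N+1}$ entries. The running time is polynomial in $T$ and in the size of the payoff tables. Our improvement concerns the number of queries, and we claim none in running time.

**Convergence Analysis.**

> **Theorem 2.** *Assume H1 and H2. Algorithm 1 makes at most $m+q$ queries in its full passes, and at most $q$ other queries in expectation. With probability at least $1-\alpha$,*
> $$\operatorname{gap}(\nu)\le5\sqrt{\frac VT}+\frac{28\,V^2\,mN}{q^{3/2}}.$$

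**Proof Sketch.** By Proposition 1, the test in step 2 is triggered at most $NV/\delta^2$ times. Between full passes, each $z_t$ has norm at most $4\delta$ in the metric weighted by $1/\Omega_t$. Each row of $G^j$ has squared norm at most $3NV$ in the dual metric. Hence, in each coordinate, the innovations $e_t$ have total squared size $\tilde O(mN\delta^2)$ over the entire run. They contribute $\tilde O(\sqrt{mN}\,\delta/q)$ to the gap. The full proof is in Section 8.

**Choice of $q,T$ and Complexity Bounds.** Take $\alpha=1/6$ and $q=(56V^2mN/\epsilon)^{2/3}$. Since $V$ is polylogarithmic in $T$, there is a power of two $T=\tilde O(\epsilon^{-2}+(mN/\epsilon)^{2/3})$ with $T\ge\max(q,100V/\epsilon^2)$. The bound of Theorem 2 is then at most $\epsilon$. By Markov's inequality, step 3(ii) makes more than $6q$ queries with probability at most $1/6$. Aborting in that event gives
$$K(m,N,d,\epsilon)\le m+7q=\tilde O\big(m+(mN/\epsilon)^{2/3}\big). \tag{6}$$

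## 4 A Matching Lower Bound

> **Theorem 3.** *There are absolute constants $c>0$ and $r_0\in\mathbb N$ such that the following holds for all integers $m\ge1$ and $r\ge r_0$.*
>
> *(a) If $d\ge2r$ and $\epsilon\le c/\sqrt{mr^3\log(mr)}$, then $K(m,N,d,\epsilon)\ge c\,mr/\log^2r$. This already holds for two-player zero-sum games.*
>
> *(b) Consider the problem*
> $$\min_{\|\xi\|_2\le1}\ \max_{\|w\|_2\le1}\ \frac1m\sum_jw^\top(A_j\xi+b_j)$$
> *in dimension $r$, with $\|A_j\|_{\rm op},\|b_j\|_2\le1$. If $\epsilon\le c/\sqrt{mr^2\log(mr)}$, then reaching duality gap $\epsilon$ with probability $2/3$ requires at least $c\,mr/\log^2r$ component gradients.*

With the largest admissible $r$, part (b) gives $\tilde\Omega(\sqrt m/\epsilon)$, which matches [1]. Part (a) gives our main conclusion.

> **Corollary 4.** *Let $d$ be larger, and $\epsilon$ smaller, than suitable absolute constants. For all $m$,*
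> $$K(m,2,d,\epsilon)=\tilde\Theta\big(\min\{md,\ (m/\epsilon)^{2/3},\ \epsilon^{-2}\}\big),$$
> *and the same holds for zero-sum games. For every fixed $N\ge 2$ and $d\ge\epsilon^{-2/3}$,*
> $$K(m,N,d,\epsilon)=\tilde\Theta\big(\min\{(m/\epsilon)^{2/3},\ \epsilon^{-2}\}\big).$$

The proofs are in Section 9. We reduce from finding the kernel of a sum of $m$ Gaussian matrices. For a single matrix, Braverman, Hazan, Simchowitz and Woodworth [2] exploit the fact that the unexplored part is a smaller matrix from the same ensemble. For a sum this fails, because each component can be explored in different directions. We replace that step by a Gaussian integration by parts.

## 5 Conclusions

Path integration in the expectation space attains the optimal query complexity of finite-sum games, up to logarithms, once the increments are learned and the M-step supplies the Lyapunov inequality. We have not shown that the factor $N^{2/3}$ in (6) is necessary. We also do not know whether the same rate is possible with small memory, or for correlated equilibria.

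---

# Supplementary Materials

## 6 Complexity of methods for finite-sum games

Logarithmic factors are omitted and $N$ is fixed.

| Method | Games | Queries |
|---|---|---|
| Sampled multiplicative weights [5] | all | $\epsilon^{-2}$ |
| Optimistic dynamics [6, 9, 11, 16] | all | $m/\epsilon$ |
| Variance-reduced mirror prox [1, 3] | two-player zero-sum | $m+\sqrt m/\epsilon$ |
| Matrix approximation [13] | two-player zero-sum | $m\epsilon^{-2/3}$ |
| `PIPE` | all | $m+(m/\epsilon)^{2/3}$ |
| Lower bound (Corollary 4) | two-player zero-sum | $\min\{md,(m/\epsilon)^{2/3},\epsilon^{-2}\}$ |

## 7 General results on the M-step

This section is deterministic. Note that $\Lambda\ge L+2\ge3$, and that $\mathrm{KL}(v\|c)\le\log(dT)\le\Lambda$ for $v,c\in\mathcal X$. All anchors lie in $\mathcal X$.

**Lemma 5.** *If $\|y_t\|_\infty\le4T$ for all $t$, then Proposition 1(a) holds and $\sum_{t=1}^TD_{i,t}(x_{i,t})\le12\Lambda^3$ for every $i$.*

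*Proof.* Drop the index $i$, write $D_t=D_t(x_t)$ and fix $v\in\mathcal X$. We use the identity
$$\langle\log(x/c),v-x\rangle=\mathrm{KL}(v\|c)-\mathrm{KL}(v\|x)-\mathrm{KL}(x\|c).$$
With it, first-order optimality in (4) reads
$$\langle y_{t-1},v-x_t\rangle\le\kappa_t(A_t-D_t),\qquad A_t:=\sum_{l=0}^L2^{-l}\{\mathrm{KL}(v\|c_{l,t})-\mathrm{KL}(v\|x_t)\}.$$

We claim that $\sum_{t=s}^TA_t\le2\Lambda^2$ for every $s$. Fix a level $l$. The block containing $s$ contributes at most $\Lambda$. Consider a later block with anchor $c$, and let $c'$ be the average of $x_t$ over it. By convexity of $\mathrm{KL}(v\|\cdot)$, this block contributes at most $\mathrm{KL}(v\|c)-\mathrm{KL}(v\|c')$. Since $c'$ is the next anchor, these terms telescope to at most $\Lambda$. Summing over the $L+1\le\Lambda$ levels proves the claim.

The sequence $\kappa_t$ is nondecreasing. Setting $\kappa_0=0$, we get
$$\sum_t\kappa_tA_t=\sum_s(\kappa_s-\kappa_{s-1})\sum_{t\ge s}A_t\le2\Lambda^2\kappa_{T+1}.$$
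By (4), $\sum_t\kappa_tD_t=4\Lambda^2(\kappa_{T+1}-1)$. Therefore
$$-8T^2\le\sum_{t=1}^T\langle y_{t-1},v-x_t\rangle\le2\Lambda^2(2-\kappa_{T+1}).$$
Since $\kappa_{T+1}\ge1$ and $y_0=0$, the right inequality proves (a).

The two inequalities together give $\kappa_{T+1}\le2+4T^2/9\le T^2$. Moreover $D_t\le2\Lambda$, and $\log(1+z)\ge2z/3$ on $[0,1/2]$. Hence
$$\frac1{6\Lambda^2}\sum_tD_t\le\log\kappa_{T+1}\le2\Lambda.\qquad\square$$

**Proof of Proposition 1(b).** Write $\mu_t=\mu_t^I$. Set $\phi_{-1,t}=\sqrt{\mu_t}$ and $\phi_{l,t}=(\bigotimes_{i\in I}c_{i,l,t})^{1/2}$ for $0\le l\le L$. Define
$$E_l=2^{-l}\sum_t\|\sqrt{\mu_t}-\phi_{l,t}\|_2^2.$$
Since $h^2\le\mathrm{KL}$ and KL is additive over products, Lemma 5 gives $\sum_{l=0}^LE_l\le12|I|\Lambda^3$.

Let $\Delta_{l,t}=\phi_{l-1,t}-\phi_{l,t}$. Then
$$\sqrt{\mu_t}=\phi_{L,t}+\sum_{l=0}^L\Delta_{l,t},$$
and $\phi_{L,t}$ does not depend on $t$. The sequence $t\mapsto\Delta_{l,t}$ is constant on the blocks of level $l-1$, taken to be singletons when $l=0$.

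Let $\Sigma_l(b)$ be the sum of the values of $\Delta_{l,t}(b)^2$, counted once per block. Then $\sum_b\Sigma_0(b)=E_0$, and for $l\ge1$,
$$\sum_b\Sigma_l(b)=2^{1-l}\sum_t\|\Delta_{l,t}\|_2^2\le2E_{l-1}+4E_l.$$
Thus $\sum_{l,b}\Sigma_l(b)\le72|I|\Lambda^3$.

We conclude as in the Rademacher–Menshov inequality. An increasing sequence of times enters each block at most once and leaves it at most once. Therefore
$$\sum_k\big(\Delta_{l,t_{k+1}}(b)-\Delta_{l,t_k}(b)\big)^2\le4\Sigma_l(b).$$
By Cauchy–Schwarz over the levels,
$$\sum_k\Big(\sqrt{\mu_{t_{k+1}}(b)}-\sqrt{\mu_{t_k}(b)}\Big)^2\le\omega(b):=4\Lambda\sum_l\Sigma_l(b),\qquad\sum_b\omega(b)\le|I|V.$$
Summing over $b$ proves the first bound. Applying the display to the two times $1$ and $t$ gives $\mu_t(b)\le2\mu_1(b)+2\omega(b)$. Hence $\sum_b\max_t\mu_t(b)\le2+2|I|V\le3|I|V$. $\square$

## 8 Proof of the Main Result in Section 3

### 8.1 Preliminary lemmas

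**Lemma 6.** *Along every run, $\|S_t\|_\infty\le2$ and $\|y_t\|_\infty\le4T$. Moreover, for every row $(i,a)$,*
$$\sum_{t=1}^Te_{i,t}(a)^2\le\mathcal E:=48\,mNV\delta^2.$$

*Proof.* The surrogate $\widehat G^j$ does not change between two queries of sample $j$. The increments therefore telescope, and after step 3(i),
$$\mathsf S^j=\bar s^j(x_{\tau_j})+\widehat G^j(\mu_t-\mu_{\tau_j}).$$
In particular, when step 3(ii) makes a query,
$$e_t=(G^J-\widehat G^J)z_t. \tag{7}$$
All matrix entries lie in $[0,1]$, so $\|S_t\|_\infty\le2$ and $\|e_t\|_\infty\le2$. Since $p\ge1/T$, we obtain $\|y_t\|_\infty\le4T$. Proposition 1 thus applies and gives $\|\Omega_T\|_1\le3NV$.

In step 3(ii), both $\mu_t$ and $\mu_{\tau_J}$ are within $h$-distance $\delta$ of $\mu_\rho$. By (2),
$$\sum_bz_t(b)^2/\Omega_t(b)\le16\delta^2. \tag{8}$$

Fix a row $(i,a)$ and consider the potential
$$\Psi=\sum_j\sum_b\Omega(b)\big(G^j_{i,a}(b)-\widehat G^j_{i,a}(b)\big)^2,$$
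evaluated at the current $\Omega$ and the current surrogates. It starts at $0$, with $\Omega_0=0$. Replacing $\Omega_{t-1}$ by $\Omega_t\ge\Omega_{t-1}$ increases it by at most $m\|\Omega_t-\Omega_{t-1}\|_1$. These increases total at most $3mNV$.

Write $e=e_{i,t}(a)$. By (7) and (8), the surrogate update before clipping changes $\Psi$ by
$$-\frac{2e^2}{16\delta^2}+\frac{e^2}{(16\delta^2)^2}\sum_b\frac{z_t(b)^2}{\Omega_t(b)}\le-\frac{e^2}{16\delta^2}.$$
Clipping does not increase $\Psi$. The claim follows from $\Psi\ge0$. $\square$

**Lemma 7.** *Let $(X_t)$ be a finite adapted sequence with $\sum_tX_t^2\le\sigma^2$ almost surely. With probability at least $1-\beta$,*
$$\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\le2\sigma\{\log(1/\beta)+1/4\}.$$

*Proof.* Let $\lambda=1/(2\sigma)$, so that $|\lambda X_t|\le1/2$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence
$$\mathbb E\exp\Big(\sum_t\big\{\lambda X_t-\lambda^2X_t^2-\lambda\mathbb E[X_t\mid\mathcal F_{t-1}]\big\}\Big)\le1.$$
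Apply Markov's inequality and use $\lambda^2\sum_tX_t^2\le1/4$. $\square$

### 8.2 Proof of Theorem 2

The distributions $\mu_t$ at consecutive full passes are more than $\delta$ apart. By Proposition 1(b), there are at most $1+NV/\delta^2=1+q/m$ full passes. Step 3(ii) makes at most $pT=q$ queries in expectation. This proves the query counts.

Fix $(i,a)$ and let $v=(1-1/T)\mathbf 1_a+\pi/T\in\mathcal X$. In (3), dropping round $T$ costs at most $1$, and so does replacing $\mathbf 1_a$ by $v$. The sum in (3) is therefore at most $2+R_1+R_2+R_3+R_4$, where all sums below run over $t<T$:
$$
\begin{aligned}
R_1&=\sum\langle y_{i,t},v-x_{i,t+1}\rangle,& R_2&=\sum\langle S_{i,t},x_{i,t+1}-x_{i,t}\rangle,\\
R_3&=p^{-1}\sum\langle e_{i,t},x_{i,t+1}-x_{i,t}\rangle,& R_4&=\sum\langle\bar s_i(x_t)-y_{i,t},v-x_{i,t}\rangle.
\end{aligned}
$$

Proposition 1(a) gives $R_1\le2\Lambda^2$. Proposition 1(b) with $I=\{i\}$ gives
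$$R_2\le4\sum h(x_{i,t},x_{i,t+1})\le4\sqrt{TV}.$$

Let $w(a')=\max_tx_{i,t}(a')$, so that $\|w\|_1\le3V$. By Lemma 6,
$$\sum_t\sum_{a'}w(a')\,e_{i,t}(a')^2\le3V\mathcal E. \tag{9}$$
Cauchy–Schwarz with weights $w$, together with (2), yields
$$R_3\le p^{-1}\sqrt{3V\mathcal E}\,\sqrt{4V}=\sqrt{12}\,V\sqrt{\mathcal E}/p.$$

Let $X_t=\langle e_{i,t},x_{i,t}-v\rangle/p$. By (5), $R_4=\sum(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$. Jensen's inequality, (9) and Lemma 6 give
$$\sum X_t^2\le2p^{-2}(3V\mathcal E+\mathcal E)\le8V\mathcal E/p^2.$$
Apply Lemma 7 with $\beta=\alpha/(Nd)$ and take a union bound. With probability at least $1-\alpha$, for all $(i,a)$,
$$R_4\le2\Lambda\sqrt{8V\mathcal E}/p\le V\sqrt{\mathcal E}/(2p).$$

Finally, $2+2\Lambda^2\le\sqrt V$ and $\sqrt{\mathcal E}\le7mNV/\sqrt q$. Hence
$$T\operatorname{gap}(\nu)\le5\sqrt{TV}+\frac{4V\sqrt{\mathcal E}}p\le5\sqrt{TV}+\frac{28\,V^2mN\,T}{q^{3/2}}.\qquad\square$$

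## 9 Proof of the Results in Section 4

Set $k=13$ and let $r\ge k$. Let $Z_1,\dots,Z_m$ be independent $r\times(r+k)$ matrices with independent standard Gaussian entries. Define
$$B=m^{-1/2}\sum_jZ_j,\qquad W=(BB^\top)^{-1},\qquad\Pi=I-B^+B.$$
Then $B$ is standard Gaussian, and $\Pi$ projects on its kernel, which has dimension $k$. A *product* is an evaluation of $Z_jz$ or $Z_j^\top w$ for a chosen index and vector.

### 9.1 Preliminary lemmas

**Lemma 8.** *We have $\mathbb E\operatorname{tr}W=r/12$, $\ \mathbb E(\operatorname{tr}W)^2\le r^2/100$ and $\mathbb E\|B^+\|_*^2\le4r(1+\log r)^2$.*

*Proof.* The quantity $1/W_{aa}$ is the squared distance from row $a$ to the span of the other rows. It has law $\chi^2_{k+1}$. Hence $\mathbb EW_{aa}=1/12$ and $\mathbb EW_{aa}^2=1/120$, which gives the first two claims.

Let $\sigma_1\le\dots\le\sigma_r$ be the singular values of $B$. Fix $i$, and let $B'$ be $B$ with its first $l=\lfloor i/2\rfloor$ rows removed. By interlacing,
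$$\frac i2\,\sigma_i^{-2}\le\sum_{i'>l}\sigma_{i'}^{-2}\le\operatorname{tr}(B'B'^\top)^{-1}.$$
By the same $\chi^2$ computation, the right side has mean $(r-l)/(k+l-1)\le2r/i$. Thus $\mathbb E\sigma_i^{-2}\le4r/i^2$. Minkowski's inequality applied to $\|B^+\|_*=\sum_i\sigma_i^{-1}$ gives the last claim. $\square$

**Proposition 9.** *Suppose a randomized algorithm makes at most $Q$ products and returns an orthogonal projector $\widehat\Pi$ of rank $k$. Let $\Theta=\operatorname{tr}\{\Pi(I-\widehat\Pi)\}$. If $\mathbb P(\Theta\le1)\ge49/50$, then*
$$Q+km\ge\frac{mr}{1600(1+\log r)^2}.$$

*Proof.* Extend the algorithm so that it ends by multiplying every $Z_j$ by a basis of the range of $\widehat\Pi$. It now makes at most $Q'=Q+km$ products. Let $\mathcal T$ be the $\sigma$-field generated by its random seed and all the answers.

*Step 1: the conditional law.* Let $P_j$ project on the orthogonal complement of the left vectors submitted to $Z_j$. Let $R_j$ do the same for the right vectors. Then $R_j\preceq I-\widehat\Pi$.

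Each product reveals the projection of the standard Gaussian vector $(Z_1,\dots,Z_m)$ on a subspace determined by the past. By induction, the component orthogonal to all these subspaces is conditionally standard Gaussian. That component is $(P_jZ_jR_j)_j$. Thus $B=M+H$, where $M=\mathbb E[B\mid\mathcal T]$ and, given $\mathcal T$,
$$H\ \sim\ H':=m^{-1/2}\sum_jP_jZ_j'R_j.$$
Here the $Z_j'$ are fresh independent standard Gaussian matrices. Each product lowers one of the ranks by at most one, so
$$\mathbb E\|M\|_F^2=r(r+k)-\frac1m\sum_j\mathbb E[\operatorname{tr}P_j\operatorname{tr}R_j]\le\frac{(r+k)Q'}m\le\frac{2rQ'}m.$$

*Step 2: a trace identity.* Let $Y$ project on the orthogonal complement of the top $\lfloor r/2\rfloor$ left singular vectors of $M$. It is $\mathcal T$-measurable, and $\|YM\|_{\rm op}^2\le2\|M\|_F^2/r$. Since $BB^+=I$,
$$\frac r2\le\operatorname{tr}Y=\operatorname{tr}(B^+YM)+\operatorname{tr}(B^+YH). \tag{10}$$
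By Cauchy–Schwarz and Lemma 8,
$$\mathbb E\operatorname{tr}(B^+YM)\le\mathbb E\big[\|B^+\|_*\|YM\|_{\rm op}\big]\le4(1+\log r)\sqrt{rQ'/m}. \tag{11}$$

*Step 3: integration by parts.* The derivative of $B\mapsto B^+=B^\top W$ in the direction $H'$ is $\Pi H'^\top W-B^+H'B^+$. Gaussian integration by parts, conditionally on $\mathcal T$, gives
$$\mathbb E\operatorname{tr}(B^+YH)=\mathbb E\operatorname{tr}(\Pi H'^\top WYH')-\mathbb E\operatorname{tr}(B^+H'B^+YH').$$
To justify this, first apply it to the smooth Lipschitz map $B\mapsto B^\top(BB^\top+sI)^{-1}$, with $s>0$. Uniformly in $s$, this map has operator norm at most $\|B^+\|_{\rm op}$, and its derivative in the direction $H'$ has operator norm at most $2\|H'\|_{\rm op}\operatorname{tr}W$. By Lemma 8, dominated convergence applies as $s\downarrow0$.

We now average over the $Z_j'$. For a standard Gaussian matrix $Z'$ and fixed matrices of suitable sizes,
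$$\mathbb E[Z'^\top XZ']=(\operatorname{tr}X)I,\qquad\mathbb E\operatorname{tr}(X_1Z'X_2Z')=\langle X_1,X_2\rangle_F.$$
Cross terms in $j$ vanish, and therefore
$$\mathbb E\operatorname{tr}(B^+YH)=\frac1m\sum_j\mathbb E\Big[\operatorname{tr}(\Pi R_j)\operatorname{tr}(P_jWY)-\big\langle R_jB^+P_j,\,R_jB^+YP_j\big\rangle_F\Big].$$
We have $0\le\operatorname{tr}(\Pi R_j)\le\Theta$ and $|\operatorname{tr}(P_jWY)|\le\operatorname{tr}W$. The inner product is at most $\|B^+\|_F^2=\operatorname{tr}W$ in absolute value. Since $\Theta\le13$ always, Cauchy–Schwarz and Lemma 8 give
$$\mathbb E\operatorname{tr}(B^+YH)\le\mathbb E[(1+\Theta)\operatorname{tr}W]\le\frac r{10}\Big(2+\frac{13}{\sqrt{50}}\Big)\le\frac{2r}5. \tag{12}$$

Combining (10)–(12) yields $r/10\le4(1+\log r)\sqrt{rQ'/m}$, which is the claim. $\square$

The next lemma converts small residuals into an estimate of the kernel. Let $F$ be the $k\times(r+k)$ matrix that selects the last $k$ coordinates. For $1\le\ell\le k$ and $\xi\in\mathbb R^r$, write $z_\ell(\xi)=(\xi,\mathbf 1_\ell/\sqrt r)\in\mathbb R^{r+k}$.

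**Lemma 10.** *There are an absolute constant $C\ge1$ and an event of probability at least $0.99$ on which the following hold, with $\lambda=C\sqrt{\log(mr)}$.*

*(i) Every $Z_j$ has entries bounded by $\lambda$ in absolute value, and $\|Z_j\|_{\rm op}\le\lambda\sqrt r$.*

*(ii) For every $\ell$, there is $\xi_\ell^\star$ with $\|\xi_\ell^\star\|_2\le C$ and $Bz_\ell(\xi_\ell^\star)=0$.*

*(iii) Suppose $\|Bz_\ell(\xi_\ell)\|_2\le1/(32C^2\sqrt r)$ for every $\ell$. Then the projector $\widehat\Pi$ on the span of the $z_\ell(\xi_\ell)$ satisfies $\Theta\le1$.*

*Proof.* Part (i) follows from the standard Gaussian tail bounds for entries and operator norms, with a union bound.

For (ii), write $B=[B_1,B_2]$ with $B_1$ square, and set $\xi_\ell^\star=-B_1^{-1}B_2\mathbf 1_\ell/\sqrt r$. By rotation invariance, $\|\xi_\ell^\star\|_2^2$ has the law of $\chi_r^2/(r\chi_1^2)$ with independent factors. This is bounded in probability, uniformly in $r$.

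For (iii), the columns of $B$ are exchangeable. Lemma 8 therefore gives
$$\mathbb E\|B^+\|_F^2=\frac r{12},\qquad\mathbb E\|FB^+\|_F^2=\frac k{r+k}\cdot\frac r{12},\qquad\mathbb E\|F\Pi\|_F^2=\frac{k^2}{r+k}.$$
By Markov's inequality, for $C$ large we may add to the event the bounds
$$\|B^+\|_F\le C\sqrt r,\qquad\|FB^+\|_F\le C,\qquad\|F\Pi\|_F\le C/\sqrt r.$$
Let $z=\sum_\ell v_\ell z_\ell(\xi_\ell)$ with $\|v\|_2=1$. Then $\|Fz\|_2=1/\sqrt r$ and $\|Bz\|_2\le1/(8C^2\sqrt r)$. From $z=\Pi z+B^+Bz$ we obtain
$$\frac1{\sqrt r}\le\frac{C\|z\|_2}{\sqrt r}+\frac1{8C\sqrt r},\qquad\|(I-\Pi)z\|_2\le\frac1{8C}.$$
The first inequality gives $\|z\|_2\ge1/(2C)$. Hence $\|(I-\Pi)z\|_2\le\|z\|_2/4$ on the whole span. Both projectors have rank $k$, so $\Theta=\operatorname{tr}\{\widehat\Pi(I-\Pi)\}\le k/16\le1$. $\square$

### 9.2 Proof of Theorem 3

*(a)* For each $\ell\le k$ we define a constant-sum game. Player 1 chooses one of the $2r$ vectors $z=z_\ell(\pm C\sqrt r\,\mathbf 1_a)$. Player 2 chooses one of the $2r$ vectors $w=\pm\mathbf 1_b\in\mathbb R^r$. With $\Gamma=4C\lambda\sqrt r$, set
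$$u_2^j(z,w)=\frac12+\frac{w^\top Z_jz}\Gamma,\qquad u_1^j=1-u_2^j.$$
Larger $d$ and $N$ are handled by duplicating actions and adding dummy players. Each query can be answered with two products.

Work on the event of Lemma 10. By (i), H1 holds. By (ii), $\|\xi_\ell^\star\|_1\le C\sqrt r$, so player 1 has a mixed strategy with mean $z_\ell(\xi_\ell^\star)$. This strategy earns $1/2$ against every $w$. Any $\epsilon$-CCE $\nu$ therefore satisfies $\mathbb E_\nu u_2\le1/2+\epsilon$.

Write $\mathbb E_\nu z=z_\ell(\xi_\ell)$. The best deviation of player 2 earns $1/2+\|Bz_\ell(\xi_\ell)\|_\infty/(\Gamma\sqrt m)$, and by (1) this is at most $1/2+2\epsilon$. Hence
$$\|Bz_\ell(\xi_\ell)\|_2\le2\epsilon\,\Gamma\sqrt{mr}=8C\lambda\epsilon\,r\sqrt m.$$
For $c$ small enough, the assumption on $\epsilon$ makes this at most $1/(32C^2\sqrt r)$.

Now take an algorithm that uses $K$ queries and succeeds with probability $2/3$. Run it ten times independently on each of the $k$ games. A run that does not return a distribution within $K$ queries is assigned an arbitrary one. Compute each residual $Bz_\ell(\xi_\ell)$ with $m$ products, and keep the smallest for each $\ell$.

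This uses $Q\le130(2K+m)$ products. By Lemma 10(iii), it achieves $\Theta\le1$ with probability at least $0.99-13\cdot3^{-10}\ge49/50$. Proposition 9 gives
$$260K+143m\ge\frac{mr}{1600(1+\log r)^2}.$$
This proves (a) for $r_0$ large and $c$ small.

*(b)* For each $\ell$, define $A_j\xi+b_j=Z_jz_\ell(C\xi)/(C\lambda\sqrt r)$. A component gradient costs two products. On the event of Lemma 10, the norm constraints hold and the value of the problem is $0$. A point with duality gap at most $\epsilon$ then satisfies
$$\|Bz_\ell(C\xi)\|_2\le C\lambda\epsilon\sqrt{mr}\le\frac1{32C^2\sqrt r}$$
for $c$ small enough. The rest of the argument is the same as in (a). $\square$

### 9.3 Proof of Corollary 4

*Upper bounds.* With two players, $d$ queries at pure profiles reveal both payoff matrices of one sample, so $md$ queries reveal the game. Sampled multiplicative weights gives $\tilde O(\epsilon^{-2})$ for any $N$. If $(m/\epsilon)^{2/3}\le\epsilon^{-2}$, then $m\le(m/\epsilon)^{2/3}$, and (6) gives the remaining term.

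*Lower bound.* For $m'\le m$ we have $K(m,N,d,\epsilon)\ge K(m',N,d,2\epsilon)$. Indeed, repeat each of $m'$ samples $\lfloor m/m'\rfloor$ times and fill the remaining places with constant games. This multiplies all gaps by a factor of at least $1/2$ and preserves the constant-sum property.

Let $U=c_1/(\epsilon^2\log(1/\epsilon))$ for a small absolute constant $c_1$, and set
$$m'=\min\{m,\lfloor U/r_0^3\rfloor\},\qquad r=\min\{\lfloor d/2\rfloor,\lfloor(U/m')^{1/3}\rfloor\}.$$
For $d\ge2r_0$ and $\epsilon$ small, we have $m'\ge1$, $r\ge r_0$ and $m'r^3\le U$. Theorem 3(a) thus applies to $m'$ with accuracy $2\epsilon$. Moreover, $m'r$ is at least a constant multiple of $\min\{md,\,m^{2/3}U^{1/3},\,U\}$, and $\log r\le\log(1/\epsilon)$. This proves the lower bound. When $d\ge\epsilon^{-2/3}$, we have $md\ge(m/\epsilon)^{2/3}$, so the term $md$ can be dropped. $\square$
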